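# A Short Convergence Proof for Over-the-Air Federated Learning With Growing Datasets

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liang *et al.* bounded the average squared gradient norm of over-the-air federated learning when the devices sense new samples in every round. We give a short proof of their bound, which consists of one completed square, one Cauchy–Schwarz inequality, and a telescoping sum. It uses the same gradient bounds and the same smoothness inequality between consecutive rounds as the original proof. It attains the published constants for every learning rate $0<\eta\le 1/L$. That smoothness inequality does not follow from the assumption as originally worded, which concerns one dataset at a time. Under that wording the published bound is false, as we show by a one-dimensional example. The same short proof then yields the bound with one explicit additional term, the drift of the loss.**

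***Index Terms*— Federated learning, over-the-air computation, sample sensing, convergence analysis, inexact gradient descent.**

## I. Introduction

*Over-the-air federated learning (OTA-FL)* lets edge devices transmit their gradients simultaneously, so that the wireless channel adds them up. With *integrated sensing, communication and computation (ISCC)*, the devices also gather samples while they train. The server then follows a distorted gradient of a loss that changes between rounds. Liang *et al.* [1, Theorem 1] bounded the joint effect of these two disturbances. Their *average training error (ATE)* metric and their resource allocation are built on that bound.

### A. Related Work

The proof in [1] is the only one of this bound that we know. It passes through a gradient decomposition and a descent lemma with a separate case for the first round. For later rounds, it expands an inner product and a squared norm into nine terms, estimates three cross terms individually, and recollects the coefficients [1, (46)–(57)]. The companion work [2] is also organized around a decomposition and a two-case descent lemma. It obtains different bounds under a further assumption on gradient dissimilarity.

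For a fixed loss, it is standard to complete a square so that only the distance between the update direction and the true gradient remains. This device appears in Li *et al.* [3, Lemma 2], and a version for biased stochastic gradients is [4, Lemma 2]. Our first step is the same device.

Drift terms for changing losses are also known, in time-varying optimization [5, Theorem 3.1] and in federated learning on streaming data [6]. Closest to our setting, Karbalayghareh *et al.* [7] analyze OTA-FL with accumulating data, local stochastic steps, and bounded losses. Their bound contains the drift that we use, and they estimate it by the fraction of new samples.

### B. Motivation and Contribution

The expansion in [1] becomes unnecessary once the new samples and the channel are treated together, as a single error in the gradient of the *previous* loss. This leads to two results.

- **A short proof:** From the smoothness inequality and gradient bounds used in the proof of [1], we derive its Theorem 1 with the same constants and a wider range of learning rates. No cross term is estimated separately, and one argument covers all rounds. The published coefficients come from a single Cauchy–Schwarz inequality.
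- **The scope of the theorem:** If smoothness is assumed only for each dataset separately, as it is worded in [1], the published bound is false and so has no proof. We give a counterexample, and our argument supplies the corrected bound at no extra length.

Section II fixes the model, Section III states the results, and Section IV concludes. The two appendices contain the one-round estimate and the counterexample. No result of the cited works is assumed.

Bold letters denote vectors in $\mathbb R^q$, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The expectation $\mathbb E$ is over all randomness.

## II. Architecture and System Model

### A. Sensing Model

A server and $N$ devices train a model over rounds $t=1,\dots,T$. In round $t$ the devices together sense a dataset $\mathcal D_t$ of prescribed size $D_t$, with $D_1\ge1$. The accumulated dataset $\mathcal S_t$ consists of $\mathcal D_1,\dots,\mathcal D_t$, counted with multiplicity, and has size $S_t$.

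Let $F(\mathbf w;\mathcal A)$ be the average of a differentiable sample loss $f$ over a dataset $\mathcal A$, and put

$$
F_t=F(\cdot\,;\mathcal S_t),\qquad H_t=F(\cdot\,;\mathcal D_t),\qquad r_1=0,\qquad r_t=\frac{D_t}{S_{t-1}}\quad(t\ge2).
$$

The set $\mathcal S_0$ is empty, and we identify the initial loss with the loss on $\mathcal D_1$, as is done in [1, (46), (49)]. Thus $F_0=F_1$. If $D_t=0$, we set $H_t=F_{t-1}$.

Splitting the samples into old and new gives $S_tF_t=S_{t-1}F_{t-1}+D_tH_t$. Hence

$$
F_t-F_{t-1}=\frac{r_t}{1+r_t}\,(H_t-F_{t-1}) \tag{1}
$$

for $t\ge2$, and both sides vanish for $t=1$. The gradient form of this identity is [1, Lemma 1].

### B. Communication Model

The server receives the global gradient up to an aggregation error $\boldsymbol\varepsilon_t$ and performs the update

$$
\mathbf w_t=\mathbf w_{t-1}-\eta\mathbf v_t,\qquad \mathbf v_t=\nabla F_t(\mathbf w_{t-1})+\boldsymbol\varepsilon_t. \tag{2}
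$$

In [1, (11)], the error comes from channel misalignment and receiver noise. Here it may be any random vector with $\sigma_t^2=\mathbb E\|\boldsymbol\varepsilon_t\|^2<\infty$. In particular, it may be biased and may depend on the data. All loss values that appear under an expectation are assumed integrable.

## III. Convergence Analysis and Performance Evaluation

### A. Convergence Analysis

Denote the gradients on the old and new data in round $t$ by

$$
\mathbf g_t=\nabla F_{t-1}(\mathbf w_{t-1}),\qquad \mathbf d_t=\nabla H_t(\mathbf w_{t-1}).
$$

Smoothness occurs in [1] in two forms, and we treat each of them.

*Assumption 1 (L-smoothness):* One of the following holds for $t=1,\dots,T$.

(a) *Between rounds*, as used in the proof [1, (46), (50)]:

$$
F_t(\mathbf w_t)\le F_{t-1}(\mathbf w_{t-1})+\langle\mathbf g_t,\mathbf w_t-\mathbf w_{t-1}\rangle+\frac L2\|\mathbf w_t-\mathbf w_{t-1}\|^2 .
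$$

(b) *For each dataset*, as worded in [1, (14)]: for all $\mathbf u,\mathbf w\in\mathbb R^q$,

$$
F_t(\mathbf u)\le F_t(\mathbf w)+\langle\nabla F_t(\mathbf w),\mathbf u-\mathbf w\rangle+\frac L2\|\mathbf u-\mathbf w\|^2 .
$$

*Assumption 2 (Gradient Bound):* In every round, $\mathbb E\|\mathbf g_t\|^2\le G_t$ and $\mathbb E\|\mathbf d_t\|^2\le G_t$.

The bound $G_t$ is imposed in [1] on any dataset of round $t$. Assumption 2 lists the two instances that are used there, in step (g) of (57).

To handle both forms of smoothness at once, define

$$
\delta_t=\begin{cases}0,&\text{under Assumption 1(a)},\\ F_t(\mathbf w_t)-F_{t-1}(\mathbf w_t),&\text{under Assumption 1(b)}.\end{cases}
$$

*Lemma 1:* Suppose that either form of Assumption 1 holds, $\eta>0$, and $L\eta\le1$. Then for every $t\ge1$,

$$
\|\mathbf g_t\|^2\le\frac2\eta\big[F_{t-1}(\mathbf w_{t-1})-F_t(\mathbf w_t)+\delta_t\big]+(1+2r_t)\|\boldsymbol\varepsilon_t\|^2+r_t\big(\|\mathbf g_t\|^2+\|\mathbf d_t\|^2\big). \tag{3}
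$$

*Proof:* The argument is in Appendix A. □

Let $F^*$ be any number with $F^*\le\mathbb EF_T(\mathbf w_T)$, for example the expected minimum of the final loss. The bound of [1, Theorem 1] is

$$
\frac1T\sum_{t=1}^T\mathbb E\|\mathbf g_t\|^2\le R_T, \tag{4}
$$

where

$$
R_T=\frac{2\big(\mathbb EF_0(\mathbf w_0)-F^*\big)}{T\eta}+\frac{2G_1+3\sigma_1^2}{T}+\frac1T\sum_{t=2}^T\left[\Big(1+\frac{2D_t}{S_{t-1}}\Big)\sigma_t^2+\frac{2D_t}{S_{t-1}}G_t\right].
$$

In transcribing [1, (18)] we have restored the expectations and a missing plus sign. We have also replaced the misprint $\boldsymbol\varepsilon_1$ in its last sum by $\boldsymbol\varepsilon_t$, in agreement with [1, (17), (21)].

*Theorem 1:* Suppose that Assumption 2 holds, $\eta>0$, and $L\eta\le1$.

(a) Under Assumption 1(a), the published bound (4) holds.

(b) Under Assumption 1(b),

$$
\frac1T\sum_{t=1}^T\mathbb E\|\mathbf g_t\|^2\le R_T+\underbrace{\frac{2}{T\eta}\sum_{t=2}^T\mathbb E\big[F_t(\mathbf w_t)-F_{t-1}(\mathbf w_t)\big]}_{\text{drift of the loss}}. \tag{5}
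$$

*Proof:* Take expectations in (3), apply Assumption 2 to the last term, and sum over $t$. The losses telescope, which gives

$$
\sum_{t=1}^T\mathbb E\|\mathbf g_t\|^2\le\frac2\eta\Big[\mathbb EF_0(\mathbf w_0)-F^*+\sum_{t=1}^T\mathbb E\delta_t\Big]+\sum_{t=1}^T\big[(1+2r_t)\sigma_t^2+2r_tG_t\big].
$$

Here $\delta_1=0$, and the first term of the last sum is $\sigma_1^2\le2G_1+3\sigma_1^2$. Dividing by $T$ proves both parts. □

Theorem 1(a) improves on the original in two respects. First, the condition $\eta\le S_{t-1}/(LS_t)$ of [1] implies $L\eta\le1$, and the latter does not depend on the sensing schedule. Second, the proof shows that the first-round term $2G_1+3\sigma_1^2$ can be lowered to $\sigma_1^2$.

### B. Necessity of the Drift Term

By (5), Assumption 1(b) also yields (4) whenever the total expected drift is nonpositive. By (1), this happens if each $\mathbf w_t$ fits the new samples at least as well as the old ones. In general, the drift term cannot be removed.

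*Proposition 1:* For every $T\ge3$ there is a deterministic instance with $q=1$, no aggregation error, $\eta=1/T$, and $F^*=\min F_T$, such that Assumptions 1(b) and 2 hold, $\eta\le S_{t-1}/(LS_t)$ for all $t\ge2$, and

$$
R_T\le\frac6T,\qquad \frac1T\sum_{t=1}^T\|\mathbf g_t\|^2\ge\frac{3(T-2)}{16\,T}.
$$

*Proof:* The instance is constructed in Appendix B. □

Thus (4) fails for these instances when $T\ge35$, and no constant multiple of $R_T$ repairs it. The learning-rate condition is imposed for $t\ge2$ because at $t=1$ it would force $\eta=0$. In the first round, [1, (49)] uses $L\eta\le1$, which the instances satisfy.

### C. Performance Metric

The ATE metric is extracted from the way $R_T$ depends on the sample sizes and aggregation errors. For bounded losses, the corrected bound has the same form.

*Corollary 1:* In the setting of Theorem 1(b), suppose that $f$ takes its values in an interval of length $B$. Then (4) holds with $G_t$ replaced by $G_t+B/\eta$ for $t\ge2$.

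*Proof:* By (1), $\delta_t\le BD_t/S_t\le Br_t$ for $t\ge2$. The first of these inequalities is the drift estimate used in [7]. The drift term in (5) is therefore at most $\frac1T\sum_{t=2}^T2r_tB/\eta$. □

## IV. Conclusion

Treating sensing and channel distortion as one gradient error reduces the convergence proof of [1] to two inequalities and a summation. With the gradient bounds and the between-round smoothness used there, this gives the published bound for all $0<\eta\le1/L$. With smoothness for each dataset only, it gives that bound plus a drift term, which cannot in general be omitted.

## Appendix A: Proof of Lemma 1

We drop the index $t$ from $\mathbf g_t,\mathbf d_t,\mathbf v_t,\boldsymbol\varepsilon_t$, and $r_t$. Substitute $\mathbf w_t-\mathbf w_{t-1}=-\eta\mathbf v$ into Assumption 1(a), or into Assumption 1(b) for $F_{t-1}$. Since $L\eta\le1$, either form gives

$$
\frac2\eta\big[F_t(\mathbf w_t)-F_{t-1}(\mathbf w_{t-1})-\delta_t\big]\le-2\langle\mathbf g,\mathbf v\rangle+\|\mathbf v\|^2=\|\mathbf v-\mathbf g\|^2-\|\mathbf g\|^2. \tag{6}
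$$

By (1) and (2), $\mathbf v-\mathbf g=\boldsymbol\varepsilon+r\,\frac{\mathbf d}{1+r}+r\,\frac{-\mathbf g}{1+r}$. The Cauchy–Schwarz inequality with weights $1,r,r$, followed by $1+2r\le(1+r)^2$, gives

$$
\|\mathbf v-\mathbf g\|^2\le(1+2r)\left[\|\boldsymbol\varepsilon\|^2+r\,\frac{\|\mathbf d\|^2+\|\mathbf g\|^2}{(1+r)^2}\right]\le(1+2r)\|\boldsymbol\varepsilon\|^2+r\big(\|\mathbf d\|^2+\|\mathbf g\|^2\big). \tag{7}
$$

Inserting (7) into (6) yields (3). □

## Appendix B: Proof of Proposition 1

Take one device, $\varepsilon_t=0$, $w_0=\pi/2$, $\eta=1/T$, and the sample loss $f(w,(x,y))=1-\cos(xw-y)$. The device senses:

- $T$ copies of $(0,0)$ in round 1;
- $T$ copies of $(1,0)$ in round 2;
- one copy of each in every later round.

Then

$$
F_0=F_1=0,\qquad F_t(w)=\tfrac12(1-\cos w)\quad(t\ge2),\qquad F^*=0 .
$$

The first and second derivatives of both sample losses are bounded by $1$ in absolute value. Assumptions 1(b) and 2 therefore hold with $L=G_t=1$, and in fact they hold for every dataset and every $w$. Moreover, $S_{t-1}/S_t\ge1/2\ge\eta$ for $t\ge2$.

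We have $r_2=1$, and $r_t\le1/T$ for $t\ge3$. Since $F_0(w_0)=F^*$,

$$
TR_T=2+2\sum_{t=2}^Tr_t\le6 .
$$

Each update moves $w$ by at most $\eta/2$, so all iterates satisfy $|w_t-\pi/2|\le1/2<\pi/6$. Hence $g_t^2=\frac14\sin^2w_{t-1}\ge\frac3{16}$ for $3\le t\le T$. Summing over these $T-2$ rounds gives the lower bound. □
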